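\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\ips}{IPS}
\DeclareMathOperator{\acc}{Acc}
\DeclareMathOperator{\conv}{conv}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Same Slices, Different Cake:\\ Sharp Limits on What the IPS Says About a Classification Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Individual Pieces Set} (IPS) of a classification problem collects the diagonals of its achievable confusion matrices. It is the cake-cutting counterpart of the ROC surface. Favier and Calders show that the IPS determines a binary problem, and they compare problems by comparing their IPSs. We determine how far this principle extends to $n\ge3$ labels.
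If two IPSs are within Hausdorff distance $\eps$, the best expected values of a bounded loss can differ by order $(\eps\log(1/\eps))^{1/(n-1)}$, and by no more. The worst case already occurs for the accuracy of telling one label from the rest. For the Wasserstein distance between the laws of the conditional probabilities, the exact order is $(\eps\log(1/\eps))^{1/n}$. Both logarithms are necessary.
For the distance used by Favier and Calders, the volume of the symmetric difference, the best H\"older exponent drops to $\Theta(1/n^2)$.
As an application, we find the exact order of the cherry-picking that Equal Odds can force, on a one-versus-rest task, between two groups with nearly identical IPSs.
\end{abstract}

\section{Introduction}

Two populations are often compared through their ROC curves. When the curves nearly coincide, one concludes that prediction is about equally hard in both, and that little is lost by asking a model to perform equally on them.

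Favier and Calders \cite{FC} build this idea into their study of cherry-picking. They view a classification problem as a cake to be divided among the labels, and summarize it by its IPS. For two labels, they prove that the IPS determines the law of the conditional probabilities \cite[Lemma 4]{FC}. They take the volume between two IPSs as a distance between problems, and require evaluation metrics and fairness measures to be continuous for it. Their correspondence with cake-cutting holds for any number of labels, but this part of their theory is binary.

It is natural to try the same approach with more labels. The IPS then records only $n$ of the $n^2$ entries of each confusion matrix, but it is known that it still determines the problem. In practice an IPS is only known approximately, so what matters is how close two IPSs must be before the problems behave alike.

We answer this question for the Hausdorff distance, up to constants depending on $n$. Each new label worsens the exponent, and individuals for whom a label is almost excluded contribute an extra logarithm. We then show that the volume distance is far weaker. With ten labels, it cannot control the difference in accuracy with any exponent above $1/37$.

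\section{Understanding the Obstruction}

All our constructions grow out of one small example.

\begin{example}\label{ex}
A clinic assigns one of three diagnoses and serves two communities of 26 patients each. In each community the features distinguish four profiles. We describe a profile by how many of its patients have each diagnosis:
\[
X^+:\ (1,1,3),\ (2,2,3),\ (2,1,4),\ (1,2,4),\qquad
X^-:\ (2,1,3),\ (1,2,3),\ (1,1,4),\ (2,2,4).
\]
Both communities have totals $(6,6,14)$. Suppose you are paid $w_i\ge0$ whenever you correctly give diagnosis $i$. Whatever the payments are, you can earn at least as much on $X^-$ as on $X^+$ (Lemma~\ref{lem:cube}). Judged by its ROC surface, $X^-$ is the easier community.

Now you are only asked whether a patient has the third diagnosis. You can be right for $3+4+4+4=15$ patients of $X^+$, but only for $3+3+4+4=14$ patients of $X^-$.
\end{example}

The eight profiles are the corners of a cube, split by parity. The IPS detects the split only for a narrow range of payments, and that range moves with the cube. If we use many cubes, each vector of payments detects few of them, while the one-versus-rest question can detect them all. The rest of the paper finds the best way to place and weight the cubes.

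\section{Related Works and Contributions}

\subsection{On Identifying a Problem from Its IPS}

The IPS comes from the geometry of fair division \cite{DWW,Bar}. Uniqueness for any number of labels is classical in other language: the optimal probabilities of a correct guess, over all priors, determine a finite statistical experiment \cite{MS,Tor}. In extreme value theory, the region below the IPS is called a \emph{max-zonoid}. Molchanov \cite[Theorem 4.3]{Mol} shows that Hausdorff convergence of normalized max-zonoids is equivalent to weak convergence of their generating measures, without a rate. Hashorva \cite{Has} bounds distances between max-stable laws in terms of their spectral representations, which is the opposite direction to ours. Feng et al.\ \cite{FHLW} study the volume of the multi-class ROC body. Inverse stability estimates are known for ordinary zonoids \cite{BL}, which come from a different integral transform.

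It is also known that guessing better under every prior does not imply doing better for every loss \cite{ACPS}, so the phenomenon in Example~\ref{ex} is not new. Our contribution is quantitative. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the exact order of the inverse modulus of continuity, and Theorem~\ref{thm:volume} treats the volume distance. We know of no earlier rates for either question when $n\ge3$.

\subsection{On Cherry-Picking}

Optimal fair classifiers may fail to be threshold rules under Equal Odds \cite{HPS}, under Predictive Parity \cite{BHH,ZDC}, and under utility-based criteria \cite{WH}. Favier and Calders \cite[Theorem 9]{FC} prove this for a broad class of measures, using two groups with arbitrarily close IPSs. The area between two ROC curves has itself been proposed as a fairness measure \cite{GBB}. Theorem~\ref{thm:cherry} determines how much cherry-picking can remain when the multi-label IPSs of two groups are close.

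\subsection{On the Techniques}

The upper bound combines the exponent measure of de Haan and Resnick \cite{dHR} with the summation by parts behind the Koksma--Hlawka inequality and Proinov's bound \cite{Pro}. Splitting a cube by parity is a standard device in work on inclusion--exclusion \cite{LN}. The placement of the cubes in Section~\ref{sec:volume} is in the spirit of tripod packings and $2$-comparable sets \cite{GL}, although we use no result about them.

\section{Notation \& Definitions}

Fix $n\ge3$. The letters $c,C$ denote positive constants that depend only on $n$ and may change between occurrences. Let $\Delta^n=\{t\in\RR^n_{\ge0}:\sum_i t_i=1\}$.

We describe a classification problem $X$ by the law $\mu$ on $\Delta^n$ of the vector $t=P(\mathbf y\mid x)$. Its \emph{base rates} are $\int t\,d\mu$. It has \emph{aleatoric uncertainty} if almost surely every $t_i$ is positive. Models may be randomized. The set
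\[
\ips(X)=\big\{\big(P(\widehat{\mathbf y}=i,\ \mathbf y=i)\big)_{i\le n}:\ \widehat{\mathbf y}\text{ is a model}\big\}
\]
is compact and convex \cite{DWW}. Choosing the best label for each individual shows that its support function is
\[
h_X(w)=\int\max_i w_it_i\,d\mu(t),\qquad w\in\RR^n.
\]
More generally, take finitely many decisions with payoff vectors $u_1,\dots,u_k\in[-1,1]^n$, indexed by the true label. The best expected payoff is $\int\max_j\langle u_j,t\rangle\,d\mu$.

\begin{definition}[Distances between problems]
For problems $X,X'$ with laws $\mu,\mu'$:
\begin{itemize}
\item $d_H=\sup_{\|w\|_\infty\le1}|h_X(w)-h_{X'}(w)|$ is the Hausdorff distance between the IPSs in the $\ell_1$ norm.
\item $d_\lambda=\lambda(\ips(X)\triangle\ips(X'))$, with $\lambda$ the Lebesgue measure, is the distance of \cite{FC}.
\item $d_L$ is the supremum of the absolute difference between the best expected payoffs, over all $k$ and all $u_1,\dots,u_k\in[-1,1]^n$. This is the Bayesian form of Le Cam's distance.
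\item $d_W$ is the Wasserstein distance between $\mu$ and $\mu'$ for the $\ell_1$ cost. Equivalently, it is the supremum of $\int\varphi\,d(\mu-\mu')$ over $1$-Lipschitz functions $\varphi$.
\end{itemize}
\end{definition}

The three classes of test functions are nested, so $d_H\le d_L\le d_W$. Our lower bounds on $d_L$ all use the following task.

\begin{definition}[One-versus-rest accuracy]
Let $\ell(t)=t_1+\dots+t_{n-1}-t_n$ and $\ell_-=\max(-\ell,0)$. The best accuracy in deciding whether $\mathbf y=n$ is
\begin{equation}\label{eq:acc}
\acc(X)=\int\max(t_n,\ t_1+\dots+t_{n-1})\,d\mu=P(\mathbf y\ne n)+\int\ell_-\,d\mu .
\end{equation}
\end{definition}

\section{When Close IPSs Hide Different Problems}

We begin with what a close IPS does guarantee.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/2$. If $d_H(X,X')\le\eps$, then
\[
d_L(X,X')\le C\Big(\eps\log\frac1\eps\Big)^{1/(n-1)}
\qquad\text{and}\qquad
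d_W(X,X')\le C\Big(\eps\log\frac1\eps\Big)^{1/n}.
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Our main result is that neither bound can be improved.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/2$. Each of the following holds for some pair of problems with $d_H(X^+,X^-)\le\eps$:
\begin{itemize}
\item[(a)] $\acc(X^+)-\acc(X^-)\ge c\,(\eps\log(1/\eps))^{1/(n-1)}$;
\item[(b)] $d_W(X^+,X^-)\ge c\,(\eps\log(1/\eps))^{1/n}$.
\end{itemize}
In both cases the two problems have equal base rates and aleatoric uncertainty, and $h_{X^+}(w)\le h_{X^-}(w)$ for all $w\ge0$.
\end{theorem}

\subsection{Problems Made of Cubes}

A finite list of \emph{profiles} $s\in\RR^n_{>0}$ defines a problem as in Example~\ref{ex}. With $Z=\sum_s\|s\|_1$, the profile $s$ has probability $\|s\|_1/Z$ and conditional distribution $s/\|s\|_1$. If $\varphi$ is positively homogeneous of degree one, then $\int\varphi\,d\mu=Z^{-1}\sum_s\varphi(s)$. Such a problem has aleatoric uncertainty. Its feature space can be made atomless by adding an independent uniform feature, which leaves $\mu$ unchanged.

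Consider a cube $Q=\theta+\delta[0,1]^n$ in $\RR^n_{>0}$. Its corner $\theta+\delta\omega$, with $\omega\in\{0,1\}^n$, is \emph{even} or \emph{odd} according to the parity of $|\omega|=\sum_i\omega_i$. Given finitely many cubes with weights $m_Q>0$, let $X^+$ have the profiles $m_Qs$ with $s$ an even corner of $Q$, and let $X^-$ have those with $s$ odd. The even and odd corners of a cube have the same sum. Hence $X^+$ and $X^-$ have the same $Z$ and the same base rates.

\begin{lemma}\label{lem:cube}
For $w$ with no zero coordinate, let $\tau_Q(w)$ be the length of the interval
$\{z>0:(z/|w_1|,\dots,z/|w_n|)\in Q\}$. Then
\[
\sum_{\omega}(-1)^{|\omega|}\max_i w_i(\theta_i+\delta\omega_i)=
\begin{cases}
-\tau_Q(w)&\text{if all }w_i>0,\\
(-1)^{n+1}\tau_Q(w)&\text{if all }w_i<0,\\
0&\text{otherwise.}
\end{cases}
\]
\end{lemma}
\begin{proof}
If all $w_i>0$, write $\max_iw_is_i=\int_0^\infty\big(1-\prod_i\one[w_is_i\le z]\big)\,dz$. In the alternating sum the constant cancels and the product factorizes, which gives
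\[
-\int_0^\infty\prod_i\one\big[w_i\theta_i\le z<w_i(\theta_i+\delta)\big]\,dz=-\tau_Q(w).
\]
If all $w_i<0$, argue in the same way with $\max_iw_is_i=-\int_0^\infty\prod_i\one[|w_i|s_i>z]\,dz$. Otherwise there are $i\ne j$ with $w_j\le0\le w_i$. The maximum then does not depend on $\omega_j$, and the sum vanishes.
\end{proof}

In particular, $h_{X^+}(w)\le h_{X^-}(w)$ for all $w\ge0$. The next lemma shows that we can use a whole layer of cubes, and give more weight to those near the face $s_1=0$, without the errors adding up.

\begin{lemma}\label{lem:layer}
Let $R$ be a positive integer and let $\Theta$ be a nonempty finite set of positive integer vectors with $\theta_n=R$. Give the cube $\theta+[0,1]^n$ the weight $1/(\theta_1+1)$, and let $T$ be the sum of these weights over $\Theta$. Then
\[
d_H(X^+,X^-)\le\frac1{R^2T}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cube}, we must bound $Z^{-1}\sum_Qm_Q\tau_Q(w)$ for $w\in(0,1]^n$. The point $(z/w_i)_i$ can lie in a cube only when $Rw_n\le z\le(R+1)w_n$. Except for finitely many $z$, it lies in at most one cube. If it lies in $\theta+[0,1]^n$, then $z/w_1\le\theta_1+1$, so that cube has weight at most $w_1/z\le w_1/(Rw_n)$. Therefore
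\[
\sum_Qm_Q\tau_Q(w)\le w_n\cdot\frac{w_1}{Rw_n}\le\frac1R .
\]
Finally, $Z\ge RT$.
\end{proof}

\subsection{The Two Extremal Pairs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R$ be an integer that is large in terms of $n$. We apply Lemma~\ref{lem:layer} twice.

\medskip\noindent\textbf{The pair for (a).} Take all positive integer vectors with
\[
\theta_1+\dots+\theta_{n-1}=R-1,\qquad\theta_n=R.
\]
Each value $\theta_1\le R/2$ occurs $\binom{R-2-\theta_1}{n-3}\ge cR^{n-3}$ times. So $T\ge cR^{n-3}\log R$, and
\[
d_H(X^+,X^-)\le\frac{C}{R^{n-1}\log R}.
\]
At a corner we have $\ell(\theta+\omega)=-1+\omega_1+\dots+\omega_{n-1}-\omega_n$. The even corners with $\ell<0$ are $\omega=0$ and $\omega=e_i+e_n$ for $i<n$. There are $n$ of them, each with $\ell=-1$. The only odd corner with $\ell<0$ is $\omega=e_n$, where $\ell=-2$. Also $Z=2^{n-1}(2R-1+n/2)\,T$. By \eqref{eq:acc},
\[
\acc(X^+)-\acc(X^-)=\frac{(n-2)T}{Z}\ge\frac cR .
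\]

\noindent\textbf{The pair for (b).} Take all $\theta$ such that $\theta_n=R$, the other coordinates are even integers in $[2,R-1]$, and $0.4R\le\theta_2\le0.6R$. Now $T\ge cR^{n-2}\log R$, and
\[
d_H(X^+,X^-)\le\frac C{R^n\log R}.
\]
Let $s,s'$ be corners of opposite parity, possibly of different cubes. Their coordinate sums have opposite parity, so $s\ne s'$. If $s_n=s'_n$, then $\|s/s_n-s'/s'_n\|_\infty\ge1/(R+1)$. Otherwise we may assume $s_n=R$ and $s'_n=R+1$. Then
\[
R\,\Big|\frac{s_2}{R}-\frac{s_2'}{R+1}\Big|=\Big|s_2-s_2'+\frac{s'_2}{R+1}\Big|\ge\frac13,
\]
because $s_2-s_2'$ is an integer and $s_2'/(R+1)\in[1/3,2/3]$. All conditional distributions in this pair satisfy $t_n\ge1/n$, and on that region the map $t\mapsto t/t_n$ is $C$-Lipschitz. The supports of the two laws are thus at distance at least $c/R$, and so $d_W\ge c/R$.

\medskip\noindent\textbf{The choice of $R$.} Put $p=n-1$ in case (a) and $p=n$ in case (b). Take $R=\lceil C_0(\eps\log(1/\eps))^{-1/p}\rceil$ with $C_0\ge1$. Since $\eps\log(1/\eps)\le\sqrt\eps$, we have $R\ge C_0$ and $\log R\ge\log(1/\eps)/(2p)$. For a large enough constant $C_0$ this gives $C/(R^p\log R)\le\eps$, while $1/R\ge c(\eps\log(1/\eps))^{1/p}$.
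\end{proof}

We note three consequences.
\begin{itemize}
\item The number of decisions does not affect the order. The upper bound allows any number, and the lower bound needs only two.
\item The Hausdorff distance between the sets of full confusion matrices, in the entrywise $\ell_1$ norm, lies between $|\acc(X)-\acc(X')|$ and $d_L$. Its worst-case order is therefore also $(\eps\log(1/\eps))^{1/(n-1)}$. For two labels and equal base rates, that distance is simply $2d_H$.
\item The error can go in the misleading direction. In (a), the problem with the higher Pareto frontier is the one with the lower accuracy.
\end{itemize}

\section{When the Distance Is a Volume}\label{sec:volume}

We now turn to $d_\lambda$. An IPS can be flat, for instance when the features carry no information, so we restrict attention to IPSs with volume bounded below.

\begin{definition}
Let $\beta_n$ be the supremum of the exponents $\beta$ with the following property. For every $v>0$ there is a constant $C'$ such that $d_L\le C'd_\lambda^{\,\beta}$ for all pairs of $n$-label problems whose IPSs have volume at least $v$.
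\end{definition}

Moving a large facet by $\eps$ changes the volume by order $\eps$, so one might expect $\beta_n$ to be close to $1/(n-1)$. It is much smaller.

\begin{theorem}\label{thm:volume}
For every $n\ge3$,
\[
\frac1{n(n-1)}\le\beta_n\le\frac2{n^2-3n+4}.
\]
More precisely, for every integer $N\ge1$ there are problems $X^\pm$ with equal base rates, aleatoric uncertainty and IPSs of volume at least $c$, such that
\[
|\acc(X^+)-\acc(X^-)|\ge cN^{-2}\qquad\text{and}\qquad d_\lambda(X^+,X^-)\le CN^{-(n^2-3n+4)} .
\]
\end{theorem}

We will place the cubes so that, whenever a vector of payments detects one cube, no other profile is tied between two labels. Each cube then changes the IPS only near two vertices.

\begin{lemma}\label{lem:ties}
Let $\kappa=1/(32n^2N^2)$. There is a set $\Theta\subset[1,8n]^n$ of at least $cN^{n-2}$ points on the hyperplane $\ell=0$ with the following property. For all distinct $\theta,\theta'\in\Theta$ there is an index $i$ such that
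\[
\frac{\theta'_j}{\theta_j}\le(1-\kappa)\frac{\theta'_i}{\theta_i}\qquad\text{for all }j\ne i.
\]
\end{lemma}
\begin{proof}
Put $\alpha_i=1+i/(2nN)$. For each $a\in\ZZ_{\ge0}^{n-1}$ with $\sum_ia_i=N$, define
\[
\theta_i=\exp(\alpha_ia_i/N)\quad(i<n),\qquad\theta_n=\theta_1+\dots+\theta_{n-1}.
\]
This gives $\binom{N+n-2}{n-2}$ points of $[1,8n]^n$ with $\ell=0$.

Let $\theta,\theta'$ come from $a\ne a'$, and put $d=a'-a$ and $r_j=\theta'_j/\theta_j$. Let $i$ be the largest index at which $d$ attains its maximum. The entries of $d$ sum to zero, so $d_i\ge1$. Consider $j<n$ with $j\ne i$.
\begin{itemize}
\item If $d_j=d_i$, then $j<i$, and $\alpha_id_i-\alpha_jd_j\ge1/(2nN)$.
\item If $d_j\le d_i-1$, then $|d_j|\le N$ gives $\alpha_jd_j\le d_j+1/2\le\alpha_id_i-1/2$.
\end{itemize}
In both cases $r_j\le e^{-1/(2nN^2)}r_i\le\big(1-1/(4nN^2)\big)r_i$. The last ratio $r_n$ is an average of $r_1,\dots,r_{n-1}$ with weights $\theta_j/\theta_n\ge1/(8n)$. Since $n\ge3$, this average includes an index other than $i$. Hence $r_n\le(1-\kappa)r_i$.
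\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
\textbf{The lower bound on $\beta_n$.} Let $K,K'$ be two IPSs of volume at least $v$, with $d_H=\eps>0$. We may assume that some $x\in K$ is at $\ell_1$ distance $\eps$ from $K'$. The $\ell_1$ diameter of $K$ is at most $2$, so $x+r(K-x)\subset K\setminus K'$ for all $0\le r<\eps/2$. This standard argument gives $d_\lambda\ge(\eps/2)^nv$. Theorem~\ref{thm:upper}, together with $d_L\le2$ for large $\eps$, now yields every exponent below $1/(n(n-1))$.

\medskip\noindent\textbf{The construction.} Take $\Theta$ from Lemma~\ref{lem:ties} and $\delta=\kappa/3$. Use the cubes $Q_\theta=\theta+\delta[0,1]^n\subset[1,9n]^n$, all with weight $1$. With $B=10n$, add to both $X^+$ and $X^-$ the two profiles
\[
|\Theta|\,(1,B,\dots,B^{n-1})\qquad\text{and}\qquad|\Theta|\,(B^{n-1},\dots,B,1).
\]
The base rates remain equal, and $|\Theta|\le Z\le C|\Theta|$. The only corner of $Q_\theta$ with $\ell<0$ is the odd corner $\theta+\delta e_n$. By \eqref{eq:acc},
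\[
\acc(X^-)-\acc(X^+)=\delta|\Theta|/Z\ge cN^{-2}.
\]

For a profile $s$, let $S(s)=\conv\{s_1e_1,\dots,s_ne_n\}$. Comparing support functions shows that $Z\cdot\ips(X^\pm)$ is the Minkowski sum of the simplices $S(s)$ over the profiles of $X^\pm$. The two added profiles give fixed $(n-1)$-simplices, scaled by $|\Theta|$, that lie in non-parallel hyperplanes. Their sum has volume $c|\Theta|^n$, so both IPSs have volume at least $c$.

\medskip\noindent\textbf{There are no ties.} Fix $\theta\in\Theta$ and let
\[
U=\{(z/p_1,\dots,z/p_n):z>0,\ p\in Q_\theta\}.
\]
Let $s$ be an added profile or a corner of another cube. We claim that $s_j/p_j$ has a unique maximizing index and a unique minimizing index, neither depending on $p\in Q_\theta$.

For an added profile, $s_j/p_j$ is strictly monotone in $j$, because $B>9n$. For a corner of $Q_{\theta'}$, the ratio $s_j/p_j$ is within a factor $1+\delta$ of $\theta'_j/\theta_j$. Since $(1+\delta)^2(1-\kappa)<1$, Lemma~\ref{lem:ties} gives the maximizing index. Exchanging $\theta$ and $\theta'$ gives the minimizing index. This proves the claim.

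Consequently, let $L$ be any Minkowski sum of simplices of such profiles. There are points $y_+,y_-\in L$ such that $y_+$ is the unique maximizer of $\langle w,\cdot\rangle$ on $L$ for every $w\in U$, and $y_-$ is the unique maximizer for every $w\in-U$.

\medskip\noindent\textbf{Switching one cube.} Pass from $X^+$ to $X^-$ one cube at a time. The step for $Q_\theta$ exchanges $L+P$ and $L+P'$. Here $L$ is as above, and $P,P'$ are the sums of the simplices of the even and of the odd corners of $Q_\theta$, in either order.

Let $x\in(L+P)\setminus(L+P')$. Let $x'$ be its Euclidean projection on $L+P'$, and put $w=x-x'$. Then $x'$ maximizes $\langle w,\cdot\rangle$ on $L+P'$. In terms of support functions,
\[
0<\|w\|_2^2=\langle w,x\rangle-\langle w,x'\rangle\le h_P(w)-h_{P'}(w).
\]
By Lemma~\ref{lem:cube}, it follows that $w\in U\cup(-U)$ and that $\|w\|_2^2\le\tau_{Q_\theta}(w)\le\delta|w_1|$. The first fact shows that $x'$ lies in $y_++P'$ or in $y_-+P'$. The second shows that $\|w\|_2\le\delta$.

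So $x$ is within distance $\delta$ of one of these two translates of $P'$, and lies in neither. The convex set $P'$ has diameter at most $C$. By Steiner's formula, the set of such points has volume at most $C\delta$.

Summing over both orders of $P,P'$ and over all steps, and rescaling by $1/Z$, we obtain
\[
d_\lambda(X^+,X^-)\le\frac{C\delta|\Theta|}{Z^n}\le C\delta|\Theta|^{1-n}\le CN^{-2-(n-1)(n-2)}=CN^{-(n^2-3n+4)}.
\]
Letting $N\to\infty$ gives the upper bound on $\beta_n$.
\end{proof}

\section{From Hidden Differences to Cherry-Picking}

Let two $n$-label problems with equal base rates be the sensitive groups of a population. Suppose that a binary model must decide whether $\mathbf y=n$, and call a positive decision an \emph{acceptance}. Within a group, let $(\eta,\rho)$ be the probabilities of a true negative and of a true positive. The accuracy is $\eta+\rho$, and the acceptance rate is $\rho-\eta+P(\mathbf y\ne n)$.

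Equal Odds requires the same pair $(\eta,\rho)$ in both groups. A \emph{solution} is a model that maximizes an evaluation metric $\mathcal E(\eta,\rho)$ under this constraint. The metric is \emph{strict} if it is strictly increasing in each argument.

A binary model \emph{cherry-picks} if, within a group, it accepts someone while rejecting someone more likely to be positive. Up to null sets, this happens exactly when both $\eta$ and $\rho$ can be strictly increased in that group \cite[Theorem 6]{FC}. We measure the amount as follows.

\begin{definition}[Margin]
The \emph{cherry-picking margin} of a model on a group is the largest $v\ge0$ such that $(\eta+v,\rho+v)$ is achievable in that group.
\end{definition}

A margin $v$ means that accuracy could be raised by $2v$ without changing how many members of the group are accepted.

\begin{theorem}\label{thm:cherry}
Let $0<\eps\le1/2$, and consider pairs of groups with equal base rates and $d_H\le\eps$. For every such pair and every strict evaluation metric, every solution has margin at most $C(\eps\log(1/\eps))^{1/(n-1)}$ on both groups. For some such pair and some strict evaluation metric, every solution has margin at least $c(\eps\log(1/\eps))^{1/(n-1)}$ on one group.
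\end{theorem}
\begin{proof}
Suppose that a solution has rates $b$ and margin $v>d_L$ on the first group. The sets of achievable rates of the two groups are within $\ell_1$ Hausdorff distance $d_L$. So the second group can achieve rates that exceed $b$ in both coordinates.

In the second group, take the threshold model with the same acceptance rate as $b$. It maximizes accuracy at that acceptance rate, so its rates are $b+(u,u)$ with $u\ge0$. It does not cherry-pick, so $u>0$. By convexity, both groups can achieve $b+\min(u,v)(1,1)$, which contradicts optimality. Hence the margin is at most $d_L$, and Theorem~\ref{thm:upper} applies.

For the converse, take the pair from Theorem~\ref{thm:lower}(a), with $R\ge n$, and let $\gamma=\acc(X^+)-\acc(X^-)$. The most accurate model on $X^+$ accepts $n$ corners of each cube, whose $\ell_1$ norms add up to a number between $2R$ and $n(2R+1)\le2R(n+1)$. Call its rates $a$.

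A most accurate model on $X^-$ must accept the corner with $\ell=-2$, which has norm $2R$. It may also accept any fraction of the $\binom n2\ge n$ corners with $\ell=0$, each of norm at least $2R$. So one such model has the same acceptance rate as $a$. Its rates are
\[
b=(\eta_0,\rho_0)=a-(\gamma/2,\gamma/2).
\]
A model that ignores the features and accepts at this same rate has equal rates in both groups, and is no more accurate than $b$. Thus $b$ lies on the segment from its rates to $a$, and $b$ is achievable in $X^+$ too.

Take $\mathcal E(\eta,\rho)=-e^{\eta_0-\eta}-e^{\rho_0-\rho}$. Every model satisfying Equal Odds has $\eta+\rho\le\acc(X^-)=\eta_0+\rho_0$. On this half-plane, the AM--GM inequality shows that $b$ is the unique maximizer of $\mathcal E$. Every solution therefore has rates $b$, and margin $\gamma/2$ on $X^+$.
\end{proof}

In this example the deliberate errors fall on $X^+$, the group whose $n$-label ROC surface is the lower of the two.

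\section{Conclusions, Future Work and Limitations}

Our results do not contradict \cite{FC}, where the IPS serves as a distance only for two labels. They show what it costs to extend that use. The IPS identifies a problem with any number of labels, but it controls decisions only with exponent $1/(n-1)$, up to a necessary logarithm, in the Hausdorff distance. In volume the exponent is $\Theta(1/n^2)$.

These are worst-case statements for fixed $n$. We have not optimized the constants, and those in the lower bounds decay at least exponentially in $n$. The constructions rely on fine structure in the law of the conditional probabilities, and smooth laws may behave better.

We have not found $\beta_n$ exactly. The ratio of the two bounds in Theorem~\ref{thm:volume} tends to $2$, and closing this gap remains open.

For practice, the results suggest comparing groups on the loss that will actually be used. Similar multi-class ROC surfaces give only a weak guarantee that a parity constraint will be harmless.

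\section*{Appendix}

\begin{lemma}\label{lem:planar}
Let $\psi$ be convex and $M$-Lipschitz on $[0,3]^2$, and let $0<\delta\le1$. Summing over the squares of the grid $\delta\ZZ^2$ contained in $[0,3]^2$,
\[
\sum\big|\psi(x,y)-\psi(x-\delta,y)-\psi(x,y-\delta)+\psi(x-\delta,y-\delta)\big|\le CM.
\]
\end{lemma}
\begin{proof}
For a diagonal $[p,q]$ of a square, put $A(p,q)=\psi(p)+\psi(q)-2\psi((p+q)/2)\ge0$. The expression inside the absolute value is the difference between the values of $A$ on the two diagonals. Its absolute value is at most their sum.

By convexity, $A(p,q)$ is at most $\|p-q\|_2/2$ times the increase of the slope of $\psi$ along $(p,q)$. Along one line these increases add up to at most $CM$. Each line of diagonals thus contributes at most $CM\delta$, and there are at most $C/\delta$ such lines.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\sigma=\mu-\mu'$, and let $\varphi$ be $1$-Lipschitz on $\Delta^n$ with $|\varphi|\le1$. Such functions suffice for $d_W$, since constants can be subtracted. Extend $\varphi$ homogeneously to $\RR^n_{\ge0}$, where it is $C$-Lipschitz. For $d_L$ we need only the functions $\max_j\langle u_j,\cdot\rangle$, which are also convex. We will prove that, for $0<\delta\le1/(2n)$,
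\begin{equation}\label{eq:goal}
\Big|\int\varphi\,d\sigma\Big|\le C\delta+C\eps\,\delta^{1-p}\log\frac1\delta ,
\end{equation}
with $p=n$ in general and $p=n-1$ for convex $\varphi$.

This implies the theorem. Take $\delta=(\eps\log(1/\eps))^{1/p}$. If $\delta>1/(2n)$, the trivial bound $2$ is at most $C\delta$. Otherwise $\log(1/\delta)\le2\log(1/\eps)$, and the right side of \eqref{eq:goal} is at most $C\delta$.

\medskip\noindent\textbf{Step 1: the IPS controls orthants.} For a bounded Borel function $\Phi$ on $\RR^n_{\ge0}$ that vanishes near $0$, define
\[
\Lambda(\Phi)=\int_{\Delta^n}\int_0^\infty\Phi(rt)\,\frac{dr}{r^2}\,d\sigma(t).
\]
For a nonzero $\theta\ge0$, let $I(\theta)$ be its support and $\theta_*$ its smallest positive coordinate. Integrating in $r$, and then using inclusion--exclusion, gives
\[
\Lambda(\one[\,\cdot\ge\theta])=\int\min_{i\in I(\theta)}\frac{t_i}{\theta_i}\,d\sigma
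=\sum_{\emptyset\ne J\subseteq I(\theta)}(-1)^{|J|-1}\int\max_{i\in J}\frac{t_i}{\theta_i}\,d\sigma .
\]
Each integral on the right is $h_X(w)-h_{X'}(w)$, where $w_i=1/\theta_i$ on $J$ and $w_i=0$ elsewhere. Therefore
\begin{equation}\label{eq:orthant}
|\Lambda(\one[\,\cdot\ge\theta])|\le2^n\eps/\theta_* .
\end{equation}

\noindent\textbf{Step 2: approximation by orthants.} Fix a smooth $\chi\ge0$, supported in $[1,2]$, with $\int\chi(r)\,dr/r=1$. Put $\xi(s)=\chi(s_1+\dots+s_n)$ and $\Phi=\xi\varphi$. Then $\Phi$ is $C$-Lipschitz, and homogeneity gives $\Lambda(\Phi)=\int\varphi\,d\sigma$.

Let $\Phi_\delta(s)=\Phi(\delta\lfloor s/\delta\rfloor)$, with the floor taken in each coordinate. The functions $\Phi$ and $\Phi_\delta$ differ by at most $C\delta$, and both vanish when $\|s\|_1<1$. So $|\Lambda(\Phi-\Phi_\delta)|\le C\delta$.

For $\theta\in\delta\ZZ^n_{\ge0}$, define the mixed difference
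\[
D(\theta)=\sum_{J\subseteq I(\theta)}(-1)^{|J|}\,\Phi\Big(\theta-\delta\sum_{j\in J}e_j\Big).
\]
It vanishes unless $1\le\|\theta\|_1\le3$. Telescoping in each coordinate gives $\Phi_\delta(s)=\sum_\theta D(\theta)\one[s\ge\theta]$. By \eqref{eq:orthant},
\begin{equation}\label{eq:sum}
\Big|\int\varphi\,d\sigma\Big|\le C\delta+2^n\eps\sum_{\theta\ne0}\frac{|D(\theta)|}{\theta_*}
\le C\delta+2^n\eps\sum_{I}\sum_{m\in I}V_{I,m},
\end{equation}
where $V_{I,m}$ is the sum of $|D(\theta)|/\theta_m$ over the grid points of $[0,3]^n$ with support $I$.

We will use the following harmonic sum. If $k$ coordinates, one of which is $\theta_m$, range over $\delta\ZZ\cap(0,3]$, then
\begin{equation}\label{eq:harmonic}
\sum\frac1{\theta_m}\le C\delta^{-k}\log\frac1\delta .
\end{equation}

\noindent\textbf{Step 3: Lipschitz functions.} Pairing the terms of $D(\theta)$ along one coordinate gives $|D(\theta)|\le C\delta$. By \eqref{eq:harmonic},
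\begin{equation}\label{eq:lip}
V_{I,m}\le C\delta^{1-|I|}\log\frac1\delta .
\end{equation}
Together with \eqref{eq:sum}, this proves \eqref{eq:goal} for $p=n$.

\medskip\noindent\textbf{Step 4: convex functions.} We must show that $V_{I,m}\le C\delta^{2-n}\log(1/\delta)$. For $|I|\le2$ this follows from \eqref{eq:lip}, because $n\ge3$. Assume now that $|I|\ge3$.

Whenever $s\pm v\in[0,3]^n$, we have
\begin{align*}
\Phi(s+v)+\Phi(s-v)-2\Phi(s)
={}&\xi(s)\big[\varphi(s+v)+\varphi(s-v)-2\varphi(s)\big]\\
&+\varphi(s)\big[\xi(s+v)+\xi(s-v)-2\xi(s)\big]\\
&+\sum_\pm\big(\xi(s\pm v)-\xi(s)\big)\big(\varphi(s\pm v)-\varphi(s)\big).
\end{align*}
The first term is nonnegative, and the others are at least $-C\|v\|_2^2$. So, for a suitable constant $C_1$, the function $\Psi(s)=\Phi(s)+C_1\|s\|_2^2$ is convex and $C$-Lipschitz on $[0,3]^n$. The added term is a sum of functions of one variable. Replacing $\Phi$ by $\Psi$ therefore leaves $D(\theta)$ unchanged for $\theta$ with support $I$.

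Choose distinct $i,j\in I\setminus\{m\}$, and fix all coordinates of $\theta$ except $\theta_i$ and $\theta_j$. Then $D(\theta)$ is a signed sum of $2^{|I|-2}$ mixed differences of $\Psi$ in the variables $(s_i,s_j)$, each taken in a fixed plane. Lemma~\ref{lem:planar} gives $\sum_{\theta_i,\theta_j}|D(\theta)|\le C$. The remaining $|I|-2$ coordinates include $\theta_m$, so \eqref{eq:harmonic} gives
\[
V_{I,m}\le C\delta^{2-|I|}\log\frac1\delta\le C\delta^{2-n}\log\frac1\delta .
\]
This proves \eqref{eq:goal} for $p=n-1$.
\end{proof}

\end{document}
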